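\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Apollo}{\textsc{Apollo}}

\title{Averaging the Loss Decrease: A Short Convergence Proof of \Apollo{} for Nonconvex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the $O(\log T/\sqrt T)$ nonconvex convergence theorem for \Apollo{}, the diagonal quasi-Newton method of Ma (2020).
The proof rests on one observation: up to a small error, the expected decrease of the loss dominates the same moving-average recursion that defines the momentum.
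To see this, we expand the loss at the current iterate towards both the next and the previous iterate.
Summing the resulting scalar inequality proves the theorem, with no auxiliary iterates, estimates of gradient differences, or summation by parts.
The constants are explicit, and the momentum schedule need not be monotone, so the result also covers the bias correction that the original analysis omits.
\end{abstract}

\section{Introduction}
Many optimizers for deep networks multiply a moving average of stochastic gradients by a diagonal preconditioner.
Adam~\citep{kingma} and AMSGrad~\citep{reddi} build the preconditioner from squared gradients, while \Apollo{}~\citep{ma} builds it from a weak secant equation.
The main guarantee for \Apollo{}, in the nonconvex stochastic setting for which it was designed, is Theorem~3 of \citet{ma}: the smallest expected squared gradient norm in $T$ iterations is $O(\log T/\sqrt T)$.

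That theorem is deduced from Theorem~3.1 of \citet{chen}, which carries nearly all of the difficulty and is proved through an auxiliary sequence of iterates.
Later, \citet{alacaoglu} found a simpler argument for AMSGrad that works with the true iterates.
However, it still splits a sum of inner products into four pieces with separate estimates, and a varying momentum parameter adds a fifth.

In this work, we follow the expected decrease of the loss itself.
One scalar recursion for this quantity gives Ma's theorem under weaker hypotheses (\S\ref{sec:method}).
The whole proof is Appendix~\ref{app:proof}; it takes less than a page, and the only result from optimization that it uses is the quadratic upper bound for smooth functions.
We then identify the steps of the earlier proofs that it removes (\S\ref{sec:comparison}).

\section{Backgrounds}
This section fixes the notation, recalls the iteration, and lists what a convergence proof has to overcome.

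\subsection{Nonconvex Stochastic Optimization}
Let $f:\mathbb R^d\to\mathbb R$ be differentiable and bounded below.
Fix a starting point $\theta_1$ and put $\Delta=f(\theta_1)-\inf f$.
At step $t$ the optimizer receives a random estimate $g_t$ of $G_t=\nabla f(\theta_t)$.
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.
If $\nabla f$ is $L$-Lipschitz, integration along a segment gives
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|^2 .
\end{equation}

\subsection{The \Apollo{} Iteration}
Given deterministic stepsizes $\eta_t>0$ and momentum parameters $\beta_t$, the iteration analyzed by \citet{ma} is
\begin{equation}\label{eq:iteration}
m_0=0,\qquad m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad \theta_{t+1}=\theta_t-\eta_tD_t^{-1}m_t .
\end{equation}
Here $D_t=\max(|B_t|,\sigma)$ on the diagonal, where $B_t$ is a diagonal estimate of the Hessian and $\sigma>0$.
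Ma's analysis takes $\sigma=1$; we leave it free.
The formula for $B_t$ is not needed.
We use only that $D_t$ is diagonal, is determined by $g_1,\dots,g_t$, and has diagonal entries $D_{t,j}\ge\sigma$.
The effective stepsize, the step, and the expected decrease are
\begin{equation}\label{eq:notation}
A_t=\eta_tD_t^{-1},\qquad u_t=\theta_t-\theta_{t+1}=A_tm_t,\qquad \delta_t=\E[f(\theta_t)-f(\theta_{t+1})].
\end{equation}

\subsection{Problems in the Analysis}
Three features of \eqref{eq:iteration} obstruct the usual proof for stochastic gradient descent.

\paragraph{Stale Gradients.}
The average $m_t$ contains gradients taken at earlier points, so a step need not point downhill, even in conditional expectation.

\paragraph{Correlated Preconditioner.}
The matrix $A_t$ depends on $g_t$, so $g_t$ cannot be replaced by its mean in $\ip{G_t}{A_tg_t}$.

\paragraph{Varying Momentum.}
Terms that telescope when $\beta_t$ is constant no longer do so when it changes with $t$.

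\section{A Moving Average for the Loss Decrease}
\label{sec:method}
We deal with the first two problems by a two-sided expansion (\S\ref{sec:twosided}) and with the third by taking a positive part (\S\ref{sec:deficit}).
The resulting theorem is stated in \S\ref{sec:convergence}.

\subsection{Two-Sided Expansion}
\label{sec:twosided}
Although $u_t$ involves all past gradients, the combination $u_t-\beta_tu_{t-1}$ equals $(1-\beta_t)A_{t-1}g_t$ up to the change in the effective stepsize, and $A_{t-1}$ is known before $g_t$ is drawn.
Exactly this combination appears when \eqref{eq:smooth} is applied at the \emph{same} base point $\theta_t$ to both neighbors $\theta_{t+1}$ and $\theta_{t-1}$.
The outcome is
\[
\delta_t\ \ge\ \beta_t\delta_{t-1}+(1-\beta_t)\,c-e_t ,
\]
where $c$ is a multiple of $\min_{t\le T}\E\|G_t\|^2$ and the errors $e_t\ge0$ have sum $O(1+\log T)$.
This has the form of the recursion for $m_t$, with the constant $c$ as its input.

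\subsection{Rectified Deficit}
\label{sec:deficit}
A moving average with constant input approaches that constant, whichever weights in $[0,\beta]$ it uses, provided $\beta<1$.
Accordingly, the deficit $\max(c-\delta_t,0)$ contracts by the factor $\beta$ at each step, up to $e_t$.
The expected loss therefore falls by at least $Tc-O(1+\log T)$ in $T$ steps.
It cannot fall by more than $\Delta$, and this bounds $c$.

\subsection{Convergence Analysis}
\label{sec:convergence}
The precise statement is as follows (proof in Appendix~\ref{app:proof}).

\begin{theorem}[Nonconvex convergence]\label{thm:main}
Let $\{\theta_t\}$ follow \eqref{eq:iteration}, and suppose that, almost surely, for $1\le t\le T$ and $1\le j\le d$:
\begin{itemize}
\item[\textup{(A1)}] $f$ is bounded below and $\nabla f$ is $L$-Lipschitz;
\item[\textup{(A2)}] $\|G_t\|\le H$ and $\|g_t\|\le H$;
\item[\textup{(A3)}] $\E[g_t\mid g_1,\dots,g_{t-1}]=G_t$;
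\item[\textup{(A4)}] $0\le\beta_t\le\beta<1$;
\item[\textup{(A5)}] $\eta_t=\eta/\sqrt t$, $D_{t,j}\le L$, and $D_{t,j}/\eta_t$ is non-decreasing in $t$.
\end{itemize}
Then, with $a=\eta/\sigma$,
\begin{equation}\label{eq:main}
\min_{1\le t\le T}\E\|\nabla f(\theta_t)\|^2\le\frac{L}{\eta\sqrt T}\left(\Delta+\frac{H^2}{1-\beta}\Big(La^2(1+\log T)+da\Big)\right).
\end{equation}
\end{theorem}

Ma's theorem is a special case.

\begin{corollary}[Theorem 3 of \citealp{ma}]\label{cor:ma}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(A5)}.
Let the noises $\zeta_t=g_t-G_t$ be independent with mean zero, and let $\beta_t\in(0,1)$ be non-increasing.
Then
\begin{equation}\label{eq:ma}
\min_{1\le t\le T}\E\|\nabla f(\theta_t)\|^2\le\frac L{\sqrt T}\Big(C_1\eta^2H^2(1+\log T)+C_2d\eta+C_3d\eta^2+C_4\Big),
\end{equation}
where none of the constants depends on $T$, and $C_1,C_2,C_3$ do not depend on $d$.
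One can take
\[
C_1=\frac{L}{\eta\sigma^2(1-\beta_1)},\qquad C_2=\frac{H^2}{\eta\sigma(1-\beta_1)},\qquad C_3=0,\qquad C_4=\frac\Delta\eta .
\]
\end{corollary}

Three details of the original statement deserve comment.
First, it writes $\beta_t\le\beta\le1$ under the standing convention $0<\beta_t<1$; by monotonicity, $\beta=\beta_1<1$ is always admissible.
Second, it abbreviates independent noise as $\zeta_i\perp\zeta_j$ for $i\ne j$.
We read this in the usual way, as independence of the sequence rather than mere pairwise independence.
Third, it allows the constants to depend on $\eta$.
The factor $1/\eta$ also arises in the original derivation once the factor $\eta$ is kept in the step $\sum_{t\le T}\eta_t/L\ge\eta\sqrt T/L$, and it can be discarded when $\eta\ge1$.

As in \citet{ma}, the conditions on $D_t$ in (A5) are hypotheses; we do not claim that the update of $B_t$ enforces them.

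\section{Comparison of Proofs}
\label{sec:comparison}
We compare Appendix~\ref{app:proof} with the original route and with the simplest earlier route that we know.

\subsection{Auxiliary Iterates}
\citet{chen}, like \citet{zhou}, apply smoothness along an extrapolated sequence, which for constant momentum is $z_t=\theta_t+\frac{\beta}{1-\beta}(\theta_t-\theta_{t-1})$.
One must then bound the linear and the quadratic contribution of each part of $z_{t+1}-z_t$, and transfer gradients from $z_t$ back to $\theta_t$.
The squared variation of $A_t$ enters along the way and produces the term $C_3d\eta^2$ in \eqref{eq:ma}.
Our proof evaluates $f$ only at the iterates, and that term does not arise.

\subsection{Summation by Parts}
\citet{alacaoglu} state their nonconvex theorem for AMSGrad with constant momentum, but the method adapts to \eqref{eq:iteration}.
In our notation it starts from
\[
\sum_{t=1}^T\ip{A_tG_t}{g_t}=\sum_{t=1}^T\ip{G_t}{u_t}+\frac\beta{1-\beta}\ip{G_T}{u_T}+\frac\beta{1-\beta}\sum_{t=1}^{T-1}\ip{A_tG_t-A_{t+1}G_{t+1}}{m_t}.
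\]
The left side needs a shift from $A_t$ to $A_{t-1}$.
On the right, the first sum needs \eqref{eq:smooth}, and the terminal term needs its own bound.
The last sum needs an estimate of $G_{t+1}-G_t$ and a second estimate of the change in $A_t$.
For the varying schedules of Corollary~\ref{cor:ma}, the identity gains a further sum involving the increments of $\beta_t/(1-\beta_t)$, which is controlled by monotonicity.

In our proof, step $t$ involves the true gradient at one point only, so no difference of gradients occurs.
The change in $A_t$ is estimated once.
The recursion is already in terms of the loss, so there is no sum of inner products to rearrange and convert.
Finally, $\beta_t$ is never compared with $\beta_{t+1}$, which is why the monotonicity hypothesis disappears.

\section{Related Work}
\paragraph{Adam-Type Methods.}
Replacing $A_t$ by $A_{t-1}$ and telescoping the difference is a standard device, which we take from \citet{chen}, \citet{zhou} and \citet{alacaoglu}.
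\citet{zou} and \citet{defossez} avoid monotone effective stepsizes by using the particular form of the Adam and AdaGrad preconditioners, which \Apollo{} does not share.
In that setting, \citet{zou} already allow arbitrary $\beta_t\le\beta<1$ and bias correction.
\citet{guo} give a concise analysis through the error $\|m_t-G_t\|^2$.
It requires the momentum parameter to approach $1$ with time or with the target accuracy, so it does not give Corollary~\ref{cor:ma}.

\paragraph{Heavy-Ball Methods.}
The closest recursion to ours is that of \citet{li}, who relate $\ip{G_t}{u_t}$ to $\ip{G_{t-1}}{u_{t-1}}$ through a gradient difference, unroll the relation, and exchange double sums.
They obtain high-probability bounds for constant momentum, with stepsizes that sit inside the average and do not depend on the current sample.
\citet{zhang} bound successive differences of objective values for the stochastic heavy ball with Polyak and Armijo stepsizes.
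For convex objectives, \citet{ghadimi} compare the previous value of $f$ with the tangent plane at the current iterate; they use the lower bound from convexity, whereas we use the upper bound \eqref{eq:smooth}.

\paragraph{Inertial Proximal Methods.}
Summing an inertial inequality by taking positive parts is an idea of \citet{alvarez}, who apply it to increments of the squared distance to a solution.
Our contribution is to combine it with the two-sided expansion, which supplies such an inequality for $c-\delta_t$ without any convexity.

\section{Conclusion and Extensions}
We have derived the nonconvex guarantee of \Apollo{} from a single recursion for the expected decrease of the loss.
The same recursion has three further consequences, none of which is needed for the main proof.

\paragraph{Bias Correction.}
The bias-corrected average in Algorithm~1 of \citet{ma} is \eqref{eq:iteration} with $\beta_t=\beta(1-\beta^{t-1})/(1-\beta^t)$.
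This schedule increases, so it falls outside the original theorem.
It lies in $[0,\beta]$, so Theorem~\ref{thm:main} applies to it.

\paragraph{Dependence on the Dimension.}
The term $da$ in \eqref{eq:main} can be replaced by $4a\sqrt d$ (Appendix~\ref{app:dimension}).

\paragraph{General Effective Stepsizes.}
Without (A5), the argument gives the inequality of \citet{chen} in the form that \citet{ma} imports (Appendix~\ref{app:general}).

\newpage
\appendix
\section{Convergence Analysis}
\label{app:proof}
In the appendices, sums without limits run over $1\le t\le T$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Extend the notation \eqref{eq:notation} by $\theta_0=\theta_1$ and $A_0=aI$, so that $u_0=A_0m_0=0$ and $\delta_0=0$.
Each $m_t$ is a convex combination of $0,g_1,\dots,g_t$.
Hence (A2), (A5) and $D_{t,j}\ge\sigma$ give
\begin{equation}\label{eq:basic}
\|m_t\|\le H,\qquad \|u_t\|\le\frac{aH}{\sqrt t},\qquad A_0\succeq A_1\succeq\dots\succeq A_T\succeq\frac{\eta}{L\sqrt T}\,I .
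\end{equation}
In particular, all random variables below are bounded.
Put $c=\frac{\eta}{L\sqrt T}\min_{1\le t\le T}\E\|G_t\|^2$.

\smallskip\noindent\emph{The recursion.}
Apply \eqref{eq:smooth} at $x=\theta_t$, with $y=\theta_{t+1}$ and with $y=\theta_{t-1}$:
\begin{align*}
f(\theta_t)-f(\theta_{t+1})&\ge\ip{G_t}{u_t}-\tfrac L2\|u_t\|^2,\\
f(\theta_{t-1})-f(\theta_t)&\le\ip{G_t}{u_{t-1}}+\tfrac L2\|u_{t-1}\|^2 .
\end{align*}
Subtract $\beta_t$ times the second line from the first.
By \eqref{eq:iteration}, the linear terms combine to
\[
\ip{G_t}{u_t-\beta_tu_{t-1}}=(1-\beta_t)\ip{G_t}{A_{t-1}g_t}-\ip{G_t}{(A_{t-1}-A_t)m_t}.
\]
Since $G_t$ and $A_{t-1}$ are determined by $g_1,\dots,g_{t-1}$, (A3) and \eqref{eq:basic} give $\E\ip{G_t}{A_{t-1}g_t}=\E\ip{G_t}{A_{t-1}G_t}\ge c$.
The last inner product in the display is at most $H^2\|A_{t-1}-A_t\|$.
Taking expectations,
\begin{equation}\label{eq:recursion}
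\delta_t-\beta_t\delta_{t-1}\ge(1-\beta_t)c-e_t,\qquad
e_t=\E\Big[H^2\|A_{t-1}-A_t\|+\tfrac L2\|u_t\|^2+\tfrac L2\|u_{t-1}\|^2\Big].
\end{equation}

\smallskip\noindent\emph{The sum.}
Inequality \eqref{eq:recursion} reads $c-\delta_t\le\beta_t(c-\delta_{t-1})+e_t$.
So $r_t=\max(c-\delta_t,0)$ satisfies $r_t\le\beta r_{t-1}+e_t$ with $r_0=c$, and summing gives $(1-\beta)\sum r_t\le c+\sum e_t$.
As $\sum\delta_t\le\Delta$,
\begin{equation}\label{eq:sum}
Tc\le\sum\delta_t+\sum r_t\le\Delta+\frac{c+\sum e_t}{1-\beta}.
\end{equation}
By \eqref{eq:basic}, $\|A_{t-1}-A_t\|\le\tr A_{t-1}-\tr A_t$ and $c\le H^2\,\E\tr A_T$.
The traces telescope, so
\[
c+\sum e_t\le H^2\tr A_0+L\sum\E\|u_t\|^2\le H^2da+La^2H^2(1+\log T).
\]
Insert this in \eqref{eq:sum} and multiply by $L/(\eta\sqrt T)$ to obtain \eqref{eq:main}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:ma}}]
By induction, $g_1,\dots,g_{t-1}$ are functions of $\zeta_1,\dots,\zeta_{t-1}$.
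They are therefore independent of $\zeta_t$, which gives (A3).
Condition (A4) holds with $\beta=\beta_1$.
With the stated constants, \eqref{eq:ma} is exactly \eqref{eq:main}.
\end{proof}

\section{Details of the Extensions}
\subsection{Dependence on the Dimension}
\label{app:dimension}
Under the hypotheses of Theorem~\ref{thm:main}, $\|A_{t-1}-A_t\|\le\|A_{t-1}\|$, and $\|A_s\|\le a/\sqrt s$ for $s\ge1$.
The terms of $\sum\|A_{t-1}-A_t\|$ with $t\le d$ thus total at most $a(1+\sum_{s=1}^{d-1}s^{-1/2})\le2a\sqrt d$.
The terms with $t>d$, if there are any, total at most $\tr A_d\le a\sqrt d$.
Also $c\le aH^2$ by \eqref{eq:basic}.
Hence $c+\sum e_t\le4aH^2\sqrt d+La^2H^2(1+\log T)$, and \eqref{eq:sum} gives the claim.

\subsection{General Effective Stepsizes}
\label{app:general}
\begin{theorem}\label{thm:general}
Let $\{\theta_t\}$ follow \eqref{eq:iteration} under \textup{(A1)--(A4)}.
Put $A_0=0$ and $V_t=\|A_t-A_{t-1}\|$.
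Then
\[
\sum\E\ip{G_t}{A_tG_t}\le\frac{\Delta}{1-\beta}+\frac{2H^2}{(1-\beta)^2}\sum\E V_t+\frac{2L}{(1-\beta)^4}\sum\E\big[\|A_tg_t\|^2+H^2V_t^2\big].
\]
\end{theorem}

The operator norm of a diagonal matrix is at most the $\ell_1$ norm and the $\ell_2$ norm of its diagonal.
If $\eta_t\le\eta$, then $V_1$ and $V_T$ are at most $\eta/\sigma$, and their terms can be moved into the additive constant.
This yields the inequality that \citet{ma} takes from \citet{chen}.

\begin{proof}
Let $q_t=\E\ip{G_t}{A_{t-1}G_t}\ge0$.
The derivation of \eqref{eq:recursion}, with $q_t$ in place of its lower bound $c$, uses neither (A5) nor the value of $A_0$.
It gives
\[
(1-\beta)q_t-\delta_t\le-\beta_t\delta_{t-1}+e_t .
\]
Set $r_0=0$ and $r_t=\max((1-\beta)q_t-\delta_t,0)$.
Since $-\delta_{t-1}\le r_{t-1}$, we again have $r_t\le\beta r_{t-1}+e_t$, and so
\[
(1-\beta)\sum q_t\le\Delta+\frac1{1-\beta}\sum\E\big[H^2V_t+L\|u_t\|^2\big].
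\]
Next, $u_t=\beta_tu_{t-1}+(1-\beta_t)A_tg_t+\beta_t(A_t-A_{t-1})m_{t-1}$, so $\|u_t\|\le\beta\|u_{t-1}\|+\|A_tg_t\|+HV_t$.
The triangle inequality in $\mathbb R^T$ then gives
\[
(1-\beta)^2\sum\|u_t\|^2\le2\sum\big(\|A_tg_t\|^2+H^2V_t^2\big).
\]
Combine the last two displays with $\E\ip{G_t}{A_tG_t}\le q_t+H^2\,\E V_t$.
\end{proof}

\end{document}
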